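\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\theoremstyle{definition}
\newtheorem{rul}{Rule}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\mix}{\operatorname{mix}}

\title{The Price of Step-wise Policy Sharing\\ in Multitask Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Multitask Reinforcement Learning (MTRL), myopic exploration can be made efficient by drawing one task per episode and following its policy to the end. Many practical methods instead recombine the tasks at every step. We determine what this costs over a horizon $H$, when every task with constant optimal value is to keep as much of that value as possible, wherever the episode starts. For two tasks the best guarantee is $\exp(-\Theta(H^{1/3}))$. A simple lottery on the optimal Q-values attains it, and no Markovian policy does better, even with full knowledge of the environment. For three tasks, every rule based on optimal Q-values falls to $\exp(-\Omega(H))$ on some MDP with two actions and $O(H^2)$ states. A rule based on on-policy Q-values, however, guarantees $\exp(-\tilde O(H^{1/3}))$ for any fixed number of tasks.
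\end{abstract}

\section{Introduction}

An agent that faces several tasks can use the policy of one task to gather data for another. \citet{xu2024} proved that such policy sharing makes $\epsilon$-greedy exploration sample-efficient when the task set is diverse. Their behavior policy is a \emph{trajectory-wise} mixture, which draws one of the $n$ tasks before an episode and follows it throughout. Wherever the episode starts, this mixture achieves at least a $1/n$ share of whatever any one of its components achieves.

Many methods combine policies anew at every step. They average actions \citep{zhumabekov2023}, switch policies according to Q-values \citep{zhang2025}, or arbitrate between modules \citep{humphrys1997,russell2003}. \citet{xu2024} remark that their analysis relies on trajectory-wise rather than step-wise mixing, but they do not examine what step-wise mixing can do. Drawing a fresh task uniformly at each step can clearly lose a factor exponential in the horizon. A better rule could read from the Q-values which task has most at stake, and might lose very little. We therefore ask:
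\begin{center}
{\it How much of each task's value can the best step-wise mixture preserve?}
\end{center}

The answer depends on the number of tasks and on which values are mixed. Fix $\beta\le 1/2$, and require that every task with optimal value at least $\beta$ receive value at least $\gamma$, from every initial state. The table gives the best worst-case value of $\ln(1/\gamma)$.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Behavior policy & $n=2$ & fixed $n\ge3$\\ \hline
Trajectory-wise mixture & $\Theta(1)$ & $\Theta(1)$\\
Best Markovian policy, MDP known & $\Theta(H^{1/3})$ & $\tilde\Theta(H^{1/3})$\\
Best rule on on-policy Q-values & $\tilde\Theta(H^{1/3})$ & $\tilde\Theta(H^{1/3})$\\
Best rule on optimal Q-values & $\Theta(H^{1/3})$ & $\Theta(H)$\\ \hline
\end{tabular}
\end{center}

Our contribution is the last three rows. {\it Step-wise mixing has a superpolynomial price already for two tasks, but this price is subexponential for any fixed number of tasks. From three tasks on, optimal Q-values cannot attain it.} The upper bounds come from explicit rules and do not depend on the number of states or actions. Earlier results on arbitration are axiomatic or concern particular rules (Appendix~\ref{app:related}). We know of no previous bound on the horizon dependence of the best rule.

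\section{Problem Setup}

{\bf Notation.} We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. Inequalities between vectors and the maximum $q\vee q'$ are coordinatewise. The notation $\tilde O$ and $\tilde\Theta$ hides powers of $\ln H$. Throughout, $\beta\in(0,1/2]$ and $L=\ln(1/\beta)$.

\subsection{Multitask Scenario}

We consider $n\ge2$ tasks that share a finite state space, a finite action space $\gA$, a horizon $H$ and transition kernels $P_h$. Task $i$ has rewards $R_{h,i}(s,a)\ge0$, whose sum along any trajectory is at most $1$. We collect the tasks' values in vectors
\[
V_h^\pi(s),\quad Q_h^\pi(s,a),\quad V_h^*(s),\quad Q_h^*(s,a)\ \in[0,1]^n .
\]
Coordinate $i$ of a starred vector is optimized for task $i$ alone. A policy is \emph{Markovian} if its action distribution depends only on $h$ and the current state.

\begin{defn}[Cover]
A policy $\pi$ is a $(\beta,\gamma)$-cover if $V^*_{1,i}(s)\ge\beta$ implies $V^\pi_{1,i}(s)\ge\gamma$, for every task $i$ and every initial state $s$.
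\end{defn}

For goal-reaching tasks, this says that every goal reachable with probability $\beta$ is reached with probability at least $\gamma$. The trajectory-wise mixture of the optimal policies is a $(\beta,\beta/n)$-cover.

We quantify over initial states because a shared behavior policy is also run in other tasks, which may enter the environment at other states. With one known initial state and known transitions, a Markovian policy can reproduce the occupancy measure of any mixture \citep{derman1966}. That policy has to be recomputed when the initial state changes.

\subsection{Step-wise Mixing Design}

\begin{defn}[Step-wise Rule]
A table is a family $q=(q(a))_{a\in\gA}$ of vectors in $[0,1]^n$. A step-wise rule assigns a distribution $\mix_h(q)$ on $\gA$ to each step $h$ and table $q$. It is run \emph{on optimal values} if $\pi_h(s)=\mix_h(Q_h^*(s,\cdot))$, and \emph{on-policy} if $\pi_h(s)=\mix_h(Q_h^\pi(s,\cdot))$.
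\end{defn}

The on-policy definition is not circular, since $Q_h^\pi$ depends only on $\pi_{h+1},\dots,\pi_H$. A rule may depend on $n$, $H$ and $\beta$, and it need not be continuous or symmetric. Examples are voting, maximizing a sum or product of Q-values, Boltzmann weighting, and the $\epsilon$-greedy versions of all of these.

\section{Multitask Rules for Step-wise Policy Sharing}

Our first rule is for two tasks. Each task gets its way with probability proportional to what it would lose, on a logarithmic scale, by giving way.

\begin{rul}[Two tasks, optimal values]\label{rule:two}
Let $a_i$ maximize $q_i(a)$, and let $v_i=q_i(a_i)$.
\begin{enumerate}
\item If $v_1\ge e^{L+1}v_2$, play $a_1$. Otherwise, if $v_2\ge e^{L+1}v_1$, play $a_2$.
\item In the remaining case, put
\[
t_1=\min\Big\{1,\ln\frac{v_1}{q_1(a_2)}\Big\},\qquad t_2=\min\Big\{1,\ln\frac{v_2}{q_2(a_1)}\Big\}.
\]
Play $a_i$ with probability $t_i/(t_1+t_2)$. If $t_1=t_2=0$, play $a_1$.
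\end{enumerate}
\end{rul}

Our second rule handles any number of tasks by maximizing a concave welfare function. Its parameters are
\begin{gather*}
\ell=\ln\frac{nH}{\beta},\qquad r=\min\Big\{\frac12,\Big(\frac{\ell}{H}\Big)^{1/3}\Big\},\qquad \eta=7nr^2,\qquad \omega=\frac{\beta}{4H},\\
\sigma=\max\Big\{\frac2r\ln\frac{n(n+1)}{\omega r^2},\ 2n\Big(\eta H+\ln\frac4\beta\Big)\Big\},\qquad \sigma_k=3^{k-1}\sigma,\qquad \tau=\frac{e^{-2\sigma_n}}{2n}.
\end{gather*}
For $u\in\R_+^n$, $\theta\ge0$ and nonempty $I\subseteq[n]$, let $\zeta_j=\ln(1+u_j/\tau)$ and
\begin{equation}\label{eq:y}
B_I(u)=\theta+\frac1{2n}\Big(\sum_{j\in I}\zeta_j-\sigma_{|I|}\Big),\qquad
Z_i(u)=r\zeta_i+\min_{I\ni i}B_I(u),\qquad
y_i^\theta(u)=\min\{1,e^{Z_i(u)}\}.
\end{equation}

\begin{rul}[$n$ tasks, on-policy]\label{rule:many}
At step $h$, put $\theta=(H-h)\eta$. Play a distribution $p$ on $\gA$ that maximizes $\sum_{i}\sqrt{y_i^\theta\big(\sum_a p(a)q(a)\big)}$.
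\end{rul}

The quantity $e^{B_I}$ is a shifted Nash welfare of the coalition $I$, and $e^{r\zeta_i}$ tilts it slightly toward task $i$. We will show that $y_i^\theta(V^\pi)$ essentially bounds the optimal value of task $i$ from above. Tasks with $y_i^\theta=1$ therefore need no help.

\paragraph{Connection to modular RL.} Letting a module bid what it stands to lose is the idea of W-learning \citep{humphrys1997}, where the highest bid wins. Rule~\ref{rule:two} uses logarithmic bids and a proportional lottery. The use of on-policy values in Rule~\ref{rule:many} follows \citet{russell2003}, who showed that they are the right inputs for maximizing the \emph{sum} of the modules' rewards.

\section{Generic Coverage Guarantee}

{\bf Motivating example.} Consider a circular hallway with states $\mathbb Z_H$, in which the agent can stay or advance. Task $i$ pays $1$ for being in state $i$ at step $H$. From state $s$, task $s$ is solved only by always staying, and task $s-1$ only by always advancing. If a Markovian policy advances with probability $p_h(s)$, the product of these $2H$ success probabilities is
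\[
\prod_{h<H}\prod_s p_h(s)(1-p_h(s))\le4^{-H(H-1)} .
\]
Hence one of them is at most $2^{-(H-1)}$.

This example needs many tasks. With deterministic transitions and rewards only at step $H$, there is always a Markovian $(\beta,\beta/n!)$-cover. Call a task live if its optimal value is at least $\beta$. If some action keeps all live tasks live, play it. Otherwise follow a uniformly random live task for one step. Each random choice reduces the number of live tasks, so a given live task wins all of them with probability at least $1/n!$.

For a fixed number of tasks, then, the difficulty lies in stochastic environments, where an abandoned task can become live again by chance. Our guarantees hold in all such environments.

\begin{thm}[Two Tasks]\label{thm:two}
In every MDP with two tasks, Rule~\ref{rule:two} run on optimal values is a $(\beta,\gamma)$-cover with
\[
\gamma=\exp\big(-10\max\{L,(HL^2)^{1/3}\}\big).
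\]
\end{thm}

To see where the exponent comes from, consider the convex potential $v_1(v_1/v_2)^b$. A fair lottery over a conflict of relative size $t$ lowers it by order $t$, while the variance of the outcome raises it by order $b^2t^2$. The net loss is $O(b^{-2})$ per step. Normalizing the potential costs a factor $e^{O(bL)}$, and we balance $H/b^2$ against $bL$.

\begin{thm}[Any Number of Tasks]\label{thm:many}
In every MDP with $n$ tasks, Rule~\ref{rule:many} run on-policy is a $(\beta,\tau)$-cover, and
\[
\ln(1/\tau)=O\Big(n^23^n\max\{\ell,(H\ell^2)^{1/3}\}\Big),\qquad \ell=\ln(nH/\beta).
\]
\end{thm}

The proof shows that, at any point, the tasks with $y_i^\theta$ neither equal to $1$ nor negligible all select the same coalitions in (\ref{eq:y}). They disagree only through the tilt $r$, which costs $O(nr^2)$ per step. Both proofs are in Appendix~\ref{app:upper}.

\section{Lower Bounding the Price of Step-wise Mixing}

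The exponent $1/3$ cannot be improved by any method that forgets the past.

\begin{thm}[All Markovian Policies]\label{thm:markov}
Let $\Lambda=(HL^2)^{1/3}/200$.
\begin{enumerate}
\item[(a)] There is a finite MDP with two actions and two tasks in which no Markovian policy is a $(\beta,e^{-\Lambda})$-cover.
\item[(b)] Every step-wise rule, run in either way, fails to be a $(\beta,e^{-\Lambda})$-cover in some MDP with two actions, two tasks and $O(H^2)$ states.
\end{enumerate}
\end{thm}

Clearly $\gamma\le\beta$ in the worst case. Theorems~\ref{thm:two} and~\ref{thm:markov} thus determine the best $\ln(1/\gamma)$ for two tasks up to an absolute constant, for all $H$ and $\beta\le1/2$. Lower bounds extend to more tasks by adding zero rewards. For fixed $n$, Theorem~\ref{thm:many} is therefore tight up to a constant in the exponent when $\beta\le1/H$, and up to a factor $\ln^{2/3}H$ otherwise.

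\subsection{Discussion of Three Tasks}

With a third task, optimal values become an exponentially worse input than on-policy values.

\begin{thm}[Three Tasks]\label{thm:three}
For every step-wise rule run on optimal values, there is an MDP with two actions, three tasks and $O(H^2)$ states, and a state $s$, such that
\[
V_1^*(s)=(1,1,1)\qquad\text{and}\qquad \min_i V^\pi_{1,i}(s)\le e^{-(H-1)/12000}.
\]
\end{thm}

Following a fresh uniformly random task at each step preserves a $3^{-H}$ share of every optimal value. No rule improves on this by more than a constant factor in the exponent.

The obstruction is an odd cycle. Lowering the optimal value of task $j$ changes the rule's three guaranteed values in some direction $z^j$. Where the product of these values is nearly maximal, a conflict between $j$ and $k$ can be settled cheaply only if $z^j\approx-z^k$. Three nonzero vectors cannot be pairwise opposite. The proofs are in Appendix~\ref{app:lower}.

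\section{Implications for Myopic Exploration}

Theorem~\ref{thm:three} shows that the trajectory-wise mixture of \citet{xu2024} cannot be replaced by any step-wise rule on the Q-functions that their algorithm estimates. The gap persists when the source tasks are solved exactly.

\begin{cor}
Consider three source tasks with known optimal Q-functions, and a target task whose estimated Q-function is zero until it observes a reward. For every step-wise rule on these four Q-functions, there is an instance with two actions and $O(H^2)$ states in which:
\begin{enumerate}
\item[(a)] the target has optimal value $1$;
\item[(b)] the rule needs at least $e^{(H-1)/12000}$ episodes in expectation to observe a target reward;
\item[(c)] the trajectory-wise mixture of the $\epsilon$-greedy policies, with $\epsilon=1/H$, needs at most $8eH$.
\end{enumerate}
\end{cor}

\begin{proof}
With its fourth input fixed at zero, the rule is a three-task rule. Take the MDP, the state $s$ and the minimizing task $i$ from Theorem~\ref{thm:three}. In that construction rewards are binary, are paid at step $H$, and do not depend on the last action. Let the target pay the reward of task $i$ if the last action is the second one, and zero otherwise. This gives (a) and (b). The mixture selects task $i$, follows it for $H-1$ steps and then plays the second action with probability at least $\frac14\cdot\frac1e\cdot\frac1{2H}$.
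\end{proof}

{\bf Committing for several steps.} Suppose the agent uses the current optimal table to select one of three tasks every $k$ steps, and follows it in between, with a fixed tie-breaking order. Apply Theorem~\ref{thm:three} with horizon $\lceil H/k\rceil$, and insert idle steps so that decisions occur only at selection times. Some task then has value at most $e^{-(\lceil H/k\rceil-1)/12000}$. Uniform selection guarantees a $3^{-\lceil H/k\rceil}$ share. So a guarantee polynomial in $1/H$ is possible exactly when $k=\Omega(H/\ln H)$.

{\bf Averaging continuous actions.} Replace the two actions by $a\in[0,1]$, which executes the first with probability $a$. Any average of the tasks' greedy actions, with weights determined by $h$ and the current Q-values, is then a step-wise rule. The lower bounds apply to it.

{\bf Limitations.} Our upper bounds assume exact Q-values and are not sample-complexity bounds for learning them. We do not know whether the factor $3^n$, or the logarithm of $H$ for $n\ge3$, is necessary in Theorem~\ref{thm:many}. Theorem~\ref{thm:markov}(a) gives no bound on the size of the MDP.

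\appendix
\section{Related Works}\label{app:related}

\paragraph{Policy sharing and exploration.} Our question comes from the comparison of the two kinds of mixture in \citet[Section 3]{xu2024}. \citet{osband2019} explain why exploration should be consistent over time and why dithering can take exponentially long. \citet{zhang2025} switch among task policies at each state using the current task's Q-function, and prove policy improvement for that task. None of these works optimizes over step-wise rules.

\paragraph{Modular RL.} \citet{russell2003} show that summing local Sarsa values is optimal for the total reward, whereas summing local optimal values is not. \citet{bhat2006} use Arrow's theorem to rule out an arbitrator that satisfies a list of axioms. Theorems~\ref{thm:many} and~\ref{thm:three} assume no axioms and protect every task. They separate the two kinds of values quantitatively, over all arbitrators.

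\paragraph{Fairness and memory.} \citet{alamdari2024a} aggregate policies through the occupancy polytope, which in the discounted case is tied to a given initial distribution. \citet{siddique2020} note that a fair optimal policy can depend on where it starts. \citet{pitis2023} and \citet{alamdari2024b} derive a need for memory from unequal discount factors and from history-dependent notions of fairness. Our objectives are ordinary expected returns, and we quantify the loss from having no memory.

\section{Proofs of the Coverage Guarantees}\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:two}}

By symmetry it suffices to treat task $1$. Let $b=\max\{1,(H/L)^{1/3}\}$ and $X=e^{L+2}$. Define
\[
\psi(x)=x\big((e^{L+1}x)^b-1\big)_+\qquad(0\le x\le X),
\]
and continue $\psi$ along its tangent for $x>X$. Then $\psi$ is convex and $\psi(0)=0$. Hence $g(x)=\psi(x)/x$ is nondecreasing, with limit
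\[
K=\psi'(X)\le(b+1)e^{b(2L+3)}\le e^{b(2L+4)} .
\]
Put $F(v)=v_2\psi(v_1/v_2)/K=v_1g(v_1/v_2)/K$, extended continuously to $\R_+^2$. As a perspective function, $F$ is convex and positively homogeneous, and so it is subadditive. It is nonincreasing in $v_2$ and satisfies $0\le F(v)\le v_1$.

\begin{lem}\label{lem:lottery}
Let $\delta=(b+1)^{-2}$. For every table $q$ with coordinatewise maximum $v$, the action $a$ drawn by Rule~\ref{rule:two} satisfies $\E F(q(a))\ge(1-\delta)F(v)$.
\end{lem}

\begin{proof}
If $v_1\ge e^{L+1}v_2$, the rule plays $a_1$ and $F(q(a_1))\ge F(v)$. If $v_2\ge e^{L+1}v_1$, then $F(v)=0$. Otherwise let $E=(e^{L+1}v_1/v_2)^b>1$, so that $KF(v)/v_1=E-1$. Since $e^{t_2}v_1/v_2\le X$,
\begin{equation}\label{eq:win}
KF(q(a_1))/v_1\ge Ee^{bt_2}-1\ge E-1+Ebt_2 .
\end{equation}
We claim that
\begin{equation}\label{eq:lose}
KF(q(a_2))/v_1\ge(1-\delta)(E-1)-Ebt_1 .
\end{equation}
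If $t_1=1$, the right side is negative. If $t_1<1$, then $q(a_2)=(e^{-t_1}v_1,v_2)$, and the left side is at least
\[
e^{-t_1}(Ee^{-bt_1}-1)=(E-1)e^{-(b+1)t_1}-e^{-t_1}(1-e^{-bt_1})\ge(E-1)(1-\delta-bt_1)-bt_1 .
\]
Here we used that, with $x=b/(b+1)$,
\[
\min_t\big(e^{-(b+1)t}+bt\big)=x+x\ln(1/x)\ge x+x(1-x)=1-\delta .
\]
This proves (\ref{eq:lose}). Averaging (\ref{eq:win}) and (\ref{eq:lose}) with weights proportional to $t_1$ and $t_2$ cancels the linear terms. If $t_1=t_2=0$, use (\ref{eq:win}) alone.
\end{proof}

We show by backward induction that $V^\pi_{h,1}\ge(1-\delta)^{H-h+1}F(V_h^*)$. Both sides vanish at $h=H+1$. Given the claim at $h+1$, the properties of $F$ imply
\[
Q^\pi_{h,1}(s,a)\ge(1-\delta)^{H-h}\big(F(R_h(s,a))+\E F(V^*_{h+1}(s'))\big)\ge(1-\delta)^{H-h}F(Q_h^*(s,a)),
\]
where $s'\sim P_h(\cdot\mid s,a)$. Lemma~\ref{lem:lottery} completes the step.

If $v=V_1^*(s)$ has $v_1\ge\beta$, then $v_1/v_2\ge e^{-L}$ and $g(v_1/v_2)\ge e^b-1\ge1$. Also $1-\delta\ge e^{-1/b^2}$ and $2L+4\le8L$. Therefore
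\[
V^\pi_{1,1}(s)\ge\exp(-L-H/b^2-8bL)\ge\exp\big(-10\max\{L,(HL^2)^{1/3}\}\big).
\]
This proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:many}}

Each function $e^{r\zeta_i+B_I}$ is a constant times a product of powers of the quantities $1+u_j/\tau$. The exponents are nonnegative and sum to at most $r+1/2\le1$. Hence $y_i^\theta$ is positive, nondecreasing and concave on $\R_+^n$.

\begin{lem}[Adding Rewards]\label{lem:reward}
For $u,R\in\R_+^n$, we have $y_i^\theta(u+R)\ge\min\{1,y_i^\theta(u)+R_i\}$.
\end{lem}

\begin{proof}
Where $y_i^\theta<1$, some $I\ni i$ has $B_I<0$, so $\zeta_i\le\sigma_n$. We always have $y_i^\theta\ge e^{-\sigma_n}$. At such points,
\[
\frac{\partial y_i^\theta}{\partial u_i}=\Big(r+\frac1{2n}\Big)\frac{y_i^\theta}{\tau e^{\zeta_i}}\ge\frac{e^{-2\sigma_n}}{2n\tau}=1 .
\]
Integrate in $u_i$, and use monotonicity in the other coordinates.
\end{proof}

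\begin{lem}[Choosing an Action]\label{lem:choice}
Let $\mu$ maximize $\sum_j\sqrt{y_j^\theta}$ over a convex set $\mathcal K\subseteq\R_+^n$. Then $y_i^\theta(u)\le y_i^{\theta+\eta}(\mu)+\omega$ for all $u\in\mathcal K$ and $i\in[n]$.
\end{lem}

\begin{proof}
Fix $u$ and $i$, and drop the superscript $\theta$. Functions without an argument are evaluated at $\mu$. A prime denotes the right derivative along $\mu+t(u-\mu)$ at $t=0$. Concavity and optimality give
\begin{equation}\label{eq:foc}
y_j'\ge y_j(u)-y_j\ge-y_j,\qquad \sum_j y_j'/\sqrt{y_j}\le0 .
\end{equation}
If $y_i=1$, there is nothing to prove. By (\ref{eq:foc}), $y_i'/\sqrt{y_i}\le n$, so $y_i(u)\le(n+1)\sqrt{y_i}$. We may therefore assume that
\begin{equation}\label{eq:mid}
\omega/(n+1)<\sqrt{y_i}<1 .
\end{equation}

\emph{Step 1: the relevant tasks select the same coalitions.} Let $N=\{j:Z_j\le0\}$. Tasks outside $N$ have $y_j'=0$. For $j\in N$, call $I\ni j$ a \emph{witness} for $j$ if it attains the minimum in $Z_j$. Every witness satisfies $\sum_{k\in I}\zeta_k\le\sigma_{|I|}$.

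Any two witnesses $I,J$, for the same task or for different tasks, are nested. Otherwise $\sigma_{|I\cup J|}>\sigma_{|I|}+\sigma_{|J|}$. This gives $B_{I\cup J}<B_I$, which contradicts that $I$ is a witness.

Suppose a witness $I$ for $j$ omits some $k\in N$. A witness $J$ for $k$ must then contain $I$, and hence $j$, so $B_J\ge B_I$. Moreover, $B_{I\cup\{k\}}\ge B_I$ gives
\[
\zeta_k\ge\sigma_{|I|+1}-\sigma_{|I|}=2\sigma_{|I|}\ge\zeta_j+\sigma .
\]
Thus $Z_j\le Z_k-r\sigma\le-r\sigma$.

Let $T=\{j\in N:Z_j>-r\sigma\}$. We have shown that every witness for a task in $T$ contains all of $N$. It follows that all tasks in $T$ have the same family $\mathcal I$ of witnesses. The choice of $\sigma$ gives
\begin{equation}\label{eq:deep}
ne^{-r\sigma/2}\le\omega r^2/(n+1),
\end{equation}
so $i\in T$ by (\ref{eq:mid}).

\emph{Step 2: the first-order condition.} Put $w_j=(u_j-\mu_j)/(\mu_j+\tau)>-1$. Let $I\in\mathcal I$ minimize $\frac1{2n}\sum_{j\in I}w_j$, and call the minimum $D$. Then $Z_j'=rw_j+D$ for all $j\in T$.

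We claim that some $k\in T$ has $rw_k+D\le r^2$. Otherwise $y_j'\ge0$ for all $j\in T$, and
\[
y_i'/\sqrt{y_i}=\sqrt{y_i}\,Z_i'>\omega r^2/(n+1).
\]
Each task in $N\setminus T$ contributes at least $-e^{-r\sigma/2}$ to the sum in (\ref{eq:foc}). By (\ref{eq:deep}) the sum would be positive, a contradiction.

\emph{Step 3: curvature absorbs the disagreement.} Let $\chi(w)=w-\ln(1+w)\ge0$. Since $i,k\in I$,
\begin{align*}
Z_i(u)-Z_i&\le r\ln(1+w_i)+D-\frac1{2n}\sum_{j\in I}\chi(w_j)\\
&\le r^2+\Big[r\ln(1+w_i)-\frac{\chi(w_i)}{4n}\Big]+\Big[-rw_k-\frac{\chi(w_k)}{4n}\Big].
\end{align*}
The first bracket is maximized at $w_i=4nr$, where it is at most $4nr^2$. The second is at most $2nr^2$, because $\chi(w)\ge w^2/2$ for $w\le0$. Hence $Z_i(u)\le Z_i+\eta$, which gives $y_i^\theta(u)\le y_i^{\theta+\eta}(\mu)$.
\end{proof}

We show by backward induction that
\[
V^*_{h,i}(s)\le y_i^{(H-h+1)\eta}\big(V_h^\pi(s)\big)+(H-h+1)\omega .
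\]
This is clear at $h=H+1$. Assume it at $h+1$, and put $\theta=(H-h)\eta$. Jensen's inequality, the bound $Q^*_{h,i}\le1$ and Lemma~\ref{lem:reward} give
\begin{align*}
Q^*_{h,i}(s,a)&\le\min\big\{1,R_{h,i}(s,a)+y_i^\theta(\E V^\pi_{h+1}(s'))\big\}+(H-h)\omega\\
&\le y_i^\theta(Q_h^\pi(s,a))+(H-h)\omega .
\end{align*}
Now apply Lemma~\ref{lem:choice} to the convex hull of the vectors $Q_h^\pi(s,a)$. By the definition of Rule~\ref{rule:many}, we may take $\mu=V_h^\pi(s)$. This completes the step.

If $V^\pi_{1,i}(s)\le\tau$, then $\zeta_i\le\ln2$ at $u=V_1^\pi(s)$. Taking $I=\{i\}$ in (\ref{eq:y}) yields
\[
V^*_{1,i}(s)\le2e^{\eta H-\sigma/(2n)}+H\omega\le\beta/2+\beta/4<\beta .
\]
So $\pi$ is a $(\beta,\tau)$-cover. Finally, $r^{-2}\le4H$ gives $\sigma=O(\ell/r+n^2r^2H+n\ell)$. This is $O(n^2\max\{\ell,(H\ell^2)^{1/3}\})$, and the bound on $\ln(1/\tau)$ follows.\qed

\section{Proofs of the Lower Bounds}\label{app:lower}

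We build MDPs backward from step $H$, using the following terms.
\begin{itemize}
\item A \emph{position} of depth $0$ is a vector $z\in\{0,1\}^n$. It stands for a state at step $H$ that pays $z$ under either action.
\item A \emph{lottery} is a finitely supported distribution on positions of the same depth.
\item A position of depth $m+1$ is an ordered pair of lotteries of depth $m$. It stands for a state at step $H-m-1$ that pays nothing and whose two actions have these next-state distributions.
\item A \emph{strategy} assigns an action distribution to every position of depth less than $H$.
\end{itemize}
A position of depth $H-1$ and its descendants form a finite MDP. A step-wise rule, run in either way, defines a strategy.

Given a strategy, let $v$ be the optimal value vector of a position and let $u\le v$ be its value vector under the strategy. Both extend linearly to lotteries. A lottery can be \emph{copied} to the next depth, by letting both actions lead to it. This preserves $v$ and $u$.

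\subsection{Proof of Theorem~\ref{thm:markov}}

If $\Lambda<L$, take an MDP in which every trajectory pays $\beta$ to both tasks. So assume $\Lambda\ge L$, which means $H\ge8\cdot10^6L$. Put
\[
N=\lceil250\Lambda^2/L\rceil\le252\Lambda^2/L=O(H),\qquad d=\Lambda/N\le L/(250\Lambda)\le1/250 .
\]
Fix a strategy. Call a lottery \emph{bad} if $v_i\ge\beta$ and $u_i<e^{-\Lambda}$ for some $i$. We construct finite sets $U_m$ of positions of depth $m$, starting from $U_0=\{(0,0),(1,0),(0,1)\}$. The set $U_{m+1}$ consists of copies of the positions in $U_m$ and at most $2N$ new positions, so $|U_m|=O(H^2)$. We show that there is a bad lottery over some $U_m$ with $m\le H-2$. Suppose that there is none.

\paragraph{The potential.} Using lotteries over $U_m$, define for $\lambda\in\R_+^2$
\[
C=\{\lambda:\text{some lottery has }v_1=1\text{ and }u\le\lambda\},\qquad f(\lambda)=\max\{v_2:\text{lotteries with }u\le\lambda\}.
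\]
The set $C$ is closed, convex and upward closed. It contains $(1,0)$ and lies in $\{\lambda_1\ge e^{-\Lambda}\}$. The function $f$ is concave, nondecreasing and nonnegative, so $f(c\lambda)\le cf(\lambda)$ for $c\ge1$. It satisfies $f(\lambda)\ge\min(1,\lambda_2)$, and $f(\lambda)<\beta$ when $\lambda_2<e^{-\Lambda}$. Both $C$ and $f$ grow with $m$.

For $j\in\mathbb Z$, let
\[
\mathbf e_j=(e^{-jd},e^{jd}),\qquad \rho_j=\min\{\rho:e^\rho\mathbf e_j\in C\},\qquad \lambda^j=e^{\rho_j}\mathbf e_j,\qquad y_j=\ln f(\lambda^j).
\]
Then $\lambda_1^j\in[e^{-\Lambda},1]$. It follows that $y_j\in[-3\Lambda,0]$ for $|j|\le N$, that $y_{-N}<-L$, and that $y_N=0$. All sums below run over $-N\le j<N$. The potential
\[
\Phi=\sum_j(y_j-2\rho_j)
\]
stays in a fixed interval of length $10N\Lambda$ as $m$ varies.

\paragraph{Slope and curvature.} Since $\mathbf e_j\le e^d\mathbf e_{j\pm1}$, we have $|\rho_{j+1}-\rho_j|\le d$ and $\lambda^{j+1}\le e^{2d}\lambda^j$. So the numbers $g_j=(y_{j+1}-y_j)_+$ satisfy
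\begin{equation}\label{eq:slope}
g_j\le2d,\qquad\sum_jg_j\ge L .
\end{equation}
The identity $\mathbf e_{j-1}+\mathbf e_{j+1}=2\cosh(d)\,\mathbf e_j$ gives
\[
\lambda^j=c_-\lambda^{j-1}+c_+\lambda^{j+1},\qquad c_\pm=\frac{e^{\rho_j-\rho_{j\pm1}}}{2\cosh d}\in\Big[\frac25,\frac35\Big].
\]
Let $\delta_j=1-c_--c_+$. Convexity of $C$ and minimality of $\rho_j$ give $\delta_j\ge0$. By the AM--GM inequality and $\cosh d\le e^{d^2/2}$, we have $\delta_j\le(\rho_{j+1}-2\rho_j+\rho_{j-1}+d^2)/2$. This telescopes to
\begin{equation}\label{eq:curv}
\sum_j\delta_j\le d+Nd^2=d+\Lambda d .
\end{equation}

\paragraph{The new positions.} Consider each $j\in[-N,N)$ with $g_j>20\delta_j$, and put $\kappa=e^{-g_j/2}$. Add a position with the following two actions.
\begin{enumerate}
\item The first leads to a lottery with $v_1=1$ and $u\le\lambda^j$.
\item The second leads with probability $\kappa$ to a lottery attaining $f(\lambda^{j+1})$, and otherwise to the copy of $(0,0)$.
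\end{enumerate}
Let $p$ be the probability that the strategy gives to the second action. The new position has
\[
v_1=1,\qquad v_2\ge e^{y_j+g_j/2},\qquad u\le(1-p)\lambda^j+p\kappa\lambda^{j+1}.
\]
Put $W=c_++p\kappa c_-\in[2/5,1]$ and $Z=(1-p)c_++p\kappa$. Mix the new position, with weight $c_+/W$, and any lottery over copied positions that has $u\le\lambda^{j-1}$, with weight $p\kappa c_-/W$. The mixture has $u\le(Z/W)\lambda^j$. Since $1-\kappa\ge0.49g_j$,
\[
W-Z=p\big(c_+(1-\kappa)-\kappa\delta_j\big)\ge pg_j/8,\qquad\text{so}\qquad Z/W\le1-pg_j/8 .
\]
Use primes for quantities at depth $m+1$. Choosing the second lottery to have $v_1=1$ gives
\begin{equation}\label{eq:gain1}
\rho_j-\rho_j'\ge pg_j/8 .
\end{equation}
Choosing it instead to attain $f(\lambda^{j-1})\ge e^{y_j-g_{j-1}}$ gives, by concavity of the logarithm,
\begin{equation}\label{eq:gain2}
\ln f'(\lambda^j)-y_j\ge g_j/5-\tfrac32pg_{j-1}.
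\end{equation}

\paragraph{The potential increases.} For every $j$, we have $y_j'\ge\ln f'(\lambda^j)-(\rho_j-\rho_j')$. Hence the $j$th term of $\Phi$ increases by
\[
\Delta_j\ge(\rho_j-\rho_j')+(\ln f'(\lambda^j)-y_j),
\]
and both summands are nonnegative. We claim that
\[
\Delta_j\ge(g_j-g_{j-1}/2-20\delta_j)/120 .
\]
This is trivial when the right side is nonpositive. Otherwise a position was added for $j$, and the claim follows from (\ref{eq:gain1}) if $p\ge1/15$ and from (\ref{eq:gain2}) if $p<1/15$. Summing and using (\ref{eq:slope}) and (\ref{eq:curv}),
\[
\Phi'-\Phi\ge\frac{L/2-21d-20\Lambda d}{120}\ge\frac L{480}.
\]
The last step uses $d\le L/(250\Lambda)$ and $\Lambda\ge\ln2$. After $H-2$ steps we obtain
\[
(H-2)L/480\le10N\Lambda\le2520\Lambda^3/L=2520HL/(8\cdot10^6).
\]
This forces $H<3$, a contradiction.

So a bad lottery exists. Copying it up to depth $H-1$ gives a bad position with $O(H^2)$ descendants at each depth. This proves (b).

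\paragraph{One MDP for all policies.} The set of strategies is a product of closed intervals and is therefore compact. For a fixed position, $v$ does not depend on the strategy, and $u$ is a polynomial in finitely many of its coordinates. So the set of strategies for which that position is bad is open. We have shown that these open sets, over all positions of depth $H-1$, cover the space. Finitely many of them suffice. The corresponding positions and their descendants form a finite MDP. Every Markovian policy on it extends to a strategy, and so fails at one of its initial states. This proves (a).\qed

\subsection{Proof of Theorem~\ref{thm:three}}

Fix the rule, and let $c=1/2000$ and $\nu=c/4$. For each $i\in[3]$ we construct finite sets $U_{m,i}$ of positions of depth $m$, designed against task $i$. We start from $U_{0,i}=\{0,1\}^3$ and always keep copies of these eight positions. For $q\in[0,1]^3$, define
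\[
F_{m,i}(q)=\min\{u_i:\text{lotteries over }U_{m,i}\text{ with }v=q\}.
\]
This function is convex, piecewise linear and continuous on the cube, and $0\le F_{m,i}(q)\le q_i$. We maintain $|U_{m,i}|=O(m^2+1)$ and
\begin{equation}\label{eq:inv}
\prod_{i}F_{m,i}(q)\le e^{-2\nu m}\qquad\text{for all }q\in[0,1]^3 .
\end{equation}
Both hold for $m=0$.

Assume they hold for $m$, and write $F_i=F_{m,i}$ and $M=e^{-2\nu m}$. Consider all positions of depth $m+1$ whose actions lead to lotteries over $U_{m,i}$. Let $G_i(q)$ be the infimum of $u_i$ over lotteries of such positions with $v=q$. Then $G_i$ is convex, and $G_i\le F_i$ by copying.

For any $q',q''$ in the cube, let the two actions lead to lotteries attaining $F_i(q')$ and $F_i(q'')$. The optimal table of this position is $(q',q'')$ whatever $i$ is. Hence there is a single probability $p=p(q',q'')$ such that
\begin{equation}\label{eq:table}
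G_i(q'\vee q'')\le pF_i(q')+(1-p)F_i(q'')\qquad\text{for all }i\in[3].
\end{equation}
This is the only place where we use that the rule is run on optimal values.

\begin{lem}[Odd Cycle]\label{lem:odd}
For every $q\in[0,1]^3$, we have $\prod_iG_i(q)\le(1-c)M$.
\end{lem}

\begin{proof}
Suppose $\prod_iG_i(q)>(1-c)M$, so that also $\prod_iF_i(q)>(1-c)M$. Let $\xi=1/40$, and let $\|\cdot\|$ be the maximum norm. For each $j$, lower coordinate $j$ of $q$ until reaching a point $q^j$ at which
\[
z^j=\big(F_i(q^j)/F_i(q)-1\big)_{i\in[3]}
\]
has norm $\xi$. Such a point exists by continuity, since $F_j$ vanishes when coordinate $j$ is zero. By (\ref{eq:inv}), $\prod_i(1+z_i^j)\le1/(1-c)$. As $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$,
\begin{equation}\label{eq:sum}
\sum_iz_i^j\le3\xi^2+2c .
\end{equation}

Take $j\ne k$, so that $q^j\vee q^k=q$. Let $p=p(q^j,q^k)$ and $w=pz^j+(1-p)z^k$. By (\ref{eq:table}) and $G_i\le F_i$,
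\[
G_i(q)\le F_i(q)\min\{1,1+w_i\}.
\]
Our supposition therefore forces $w_i>-c$ for all $i$. With (\ref{eq:sum}), this gives $\|w\|\le\delta:=3\xi^2+4c$. We also have $\|w\|\ge|2p-1|\xi$. Hence
\[
\|z^j+z^k\|=\|2w-(2p-1)(z^j-z^k)\|\le4\delta .
\]
Finally, $2z^1=(z^1+z^2)+(z^1+z^3)-(z^2+z^3)$ gives $2\xi\le12\delta$. But $2\xi=0.05$ and $12\delta=0.0465$.
\end{proof}

To keep the number of positions polynomial, we use the Poincar\'e--Miranda theorem \citep[see][]{kulpa1997}. It states that a continuous map $\varphi:[0,1]^3\to\R^3$ has a zero if, for each $j$, $\varphi_j\le0$ on the face $x_j=0$ and $\varphi_j\ge0$ on the face $x_j=1$.

\begin{lem}[Sparse Covers]\label{lem:sparse}
Let $C_1,C_2,C_3$ be relatively open convex subsets of $[0,1]^3$ that cover it. Then there are sets $X_i\subseteq C_i$ with $|X_i|\le189$ whose convex hulls also cover it.
\end{lem}

\begin{proof}
The \emph{type} of a point records which of its coordinates equal $0$, which equal $1$, and which of the sets $C_i$ contain it. There are at most $27\cdot7=189$ types. Choose one representative of each type that occurs, and let $X_i$ be the set of representatives in $C_i$.

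By the Lebesgue number lemma, the cube has a triangulation in which each simplex lies in some $C_i$. Map every vertex to the representative of its type, and extend affinely to a continuous map $g$. A simplex in $C_i$ is mapped into the convex hull of $X_i$. Also, $g_j(x)=x_j$ whenever $x_j\in\{0,1\}$. The Poincar\'e--Miranda theorem, applied to $g-q$, shows that every point $q$ of the cube is in the image of $g$.
\end{proof}

We now define $U_{m+1,i}$. Let $K=2m+4$. By Lemma~\ref{lem:odd}, $\prod_iG_i<e^{-c}M=e^{-\nu K}$ everywhere. So for each triple $k$ of nonnegative integers with sum $K$, the convex sets
\[
C_i=\{q:G_i(q)<e^{-\nu k_i}\}
\]
cover the cube. They are relatively open: for $t\in(0,1)$, the set $(1-t)q+t[0,1]^3$ is a relative neighborhood of $q$, and $G_i\le G_i(q)+t$ on it.

Apply Lemma~\ref{lem:sparse}. For each $x\in X_i$, choose a lottery as in the definition of $G_i$, with $v=x$ and $u_i<e^{-\nu k_i}$. By Carath\'eodory's theorem applied to $(v,u_i)\in\R^4$, five positions suffice for its support. Let $U_{m+1,i}$ consist of these positions, over all triples $k$, and the eight copies. Its size is $O(K^2)$. By convexity of $F_{m+1,i}$,
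\begin{equation}\label{eq:cover}
\text{for every $q$ and every triple $k$, some $i$ has }F_{m+1,i}(q)<e^{-\nu k_i}.
\end{equation}

To verify (\ref{eq:inv}) at $m+1$, fix $q$ at which all three factors are positive. Let $\kappa_i$ be the least nonnegative integer with $F_{m+1,i}(q)\ge e^{-\nu\kappa_i}$. If $\sum_i\kappa_i\le K$, some triple satisfies $k\ge\kappa$, which contradicts (\ref{eq:cover}). Hence $\sum_i\kappa_i\ge K+1$, and
\[
\prod_iF_{m+1,i}(q)\le e^{-\nu\sum_i(\kappa_i-1)}\le e^{-\nu(K-2)}=e^{-2\nu(m+1)} .
\]

Finally, take $m=H-1$ and $q=(1,1,1)$. Some $i$ has
\[
F_{H-1,i}(q)\le e^{-2\nu(H-1)/3}=e^{-(H-1)/12000}.
\]
Every position in the support of a minimizing lottery has $v=(1,1,1)$, and one of them has $u_i\le e^{-(H-1)/12000}$. Its descendants lie in the sets $U_{m,i}$, so it generates an MDP with $O(H^2)$ states at each step.\qed

\end{document}
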